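\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,bbm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\ind{\mathbbm{1}}
\def\one{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem*{theoremA}{Theorem A}

\title[Tail asymptotics of a generic Markovian GPS system]{Exact tail asymptotics of a generic Markovian Generalized Processor Sharing system with any number of queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a stable Generalized Processor Sharing (GPS) system with $M\geq 2$ queues, Poisson arrivals and exponential service times. The system is either work-conserving or loses capacity to a permanently backlogged class. Under an explicit condition, which holds for almost all arrival rates, we prove that the stationary number of jobs in a given queue satisfies $\P(N_1=n)\sim Cn^{-\alpha}z_1^{-n}$. The number $z_1$ is obtained from a scalar equation, and $\alpha$ from the survival exponent of a Brownian pursuit problem. The set of exponents that occur under this condition is $\{0,\frac32\}\cup\left(2,\frac32(M-2)\right]\cup\{\frac32(M-1)\}$. In particular, from four queues on, the exponent takes a continuum of values.
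\end{abstract}

\maketitle

\section{Introduction}

Under the Generalized Processor Sharing (GPS) discipline \cite{PG}, a server divides its capacity among the non-empty queues in proportion to fixed weights. The weights are meant to protect each queue from the others, and the basic measure of this protection is the tail of the length of one queue. We consider $M$ queues and a server of unit capacity. Jobs join queue $j$ according to a Poisson process with rate $\lambda_j>0$, and their sizes are exponential with mean $1/\mu_j$, all these variables being independent. When the numbers of jobs are $x=(x_1,\dots,x_M)$, queue $j$ is served at rate
\begin{equation}\label{rates}
r_j(x)=\frac{w_j\ind_{\{x_j>0\}}}{\sigma(x)},\qquad \sigma(x)=w_0+\sum_{i=1}^M w_i\ind_{\{x_i>0\}},
\end{equation}
where $w_0\geq0$, $w_1,\dots,w_M>0$, $w_0+\dots+w_M=1$ and $0/0=0$. For $w_0=0$ this is the usual GPS system. For $w_0>0$ part of the capacity goes to a class which is always backlogged, and the system is not work-conserving.

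Our starting point is the paper of Guillemin \cite{Gui}, which treats two queues. There, queue $j$ completes jobs at rate $\mu_j^*$ when it is alone and at rate $\phi_j\mu_j^*$ otherwise, with $\phi_j\in(0,1)$ and $\phi_1+\phi_2>1$. This is exactly the case $M=2$ of \eqref{rates}, with
$$
w_0=\phi_1+\phi_2-1,\quad w_1=1-\phi_2,\quad w_2=1-\phi_1,\quad \mu_j=\phi_j\mu_j^*/w_j .
$$
In the tradition of Fayolle and Iasnogorodski \cite{FI}, that paper solves a Riemann-Hilbert problem and deduces tails of the form
\begin{equation}\label{form}
\P(N_1=n)\sim C\,n^{-\alpha}z_1^{-n},
\end{equation}
with $\alpha\in\{0,\frac12,\frac32\}$. It closes by observing that the same regimes occur in the work-conserving system \cite{GP}. They are also familiar for other random walks in the quarter plane \cite{KM}.

Much less is known for three or more queues, where no analogous boundary value method is available. For light-tailed input, the large buffer results that we know of are bounds or are on the logarithmic scale: see the exponential bounds of \cite{ZTK}, the upper and lower bounds on the decay rate in \cite{Zhang}, and the sample path large deviations in \cite{DR}. Exact asymptotics have been obtained for heavy-tailed input \cite{Lel}, where the mechanism is different.

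We prove in this paper that \eqref{form} holds for every $M\geq2$ and every $w_0\geq0$, provided that the system is stable and that its parameters do not lie on a boundary between two regimes (Condition~\ref{generic} below, which holds for almost all arrival rates). While queue~1 builds up, each of the other queues is overloaded, critically loaded or underloaded. If $k$ queues are critical, then
$$
\alpha=\frac k2+p,
$$
where $t^{-p/2}$ is the order of the probability that a Brownian prey escapes $k$ independent Brownian predators up to time $t$, a problem studied by Bramson and Griffeath \cite{BG}. The predators are the critical queues, and the prey is the aggregate of the underloaded ones. Under Condition~\ref{generic}, the exponents for three queues are $0$, $\frac32$ and $3$. For four queues, every number in $(2,3)$ occurs as well. The formulas treat the permanent class exactly as they treat an overloaded queue, which explains the similarity noticed in \cite{Gui}.

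The proof begins with an exponential change of measure, as in McDonald \cite{McD} and in Foley and McDonald \cite{FM}, whose ``bridges'' correspond to $k=1$. Two difficulties then have to be overcome. The first is to control the unknown stationary measure on the face $\{x_1=0\}$. For this we use a sample path inequality which goes back to \cite{PG,ZTK}. The second is that the critical queues perform a walk in an orthant which is modulated by the underloaded queues, and is reflected and partially killed at the boundary. (The same division of GPS classes into critical and subcritical ones arises in heavy traffic \cite{RR}.) We use the monotonicity of GPS to remove the modulation, and we show that the boundary matters only near the two ends of the path. This reduces the problem to the theorems of Denisov and Wachtel \cite{DW,DW2} on random walks in cones, which are also the source of the irrational exponents known in lattice path enumeration \cite{BRS}.

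The paper proceeds as follows. Section~\ref{model} gives the stability condition, determines $z_1$ and classifies the queues. In Section~\ref{walk}, the tail probabilities are expressed by means of a random walk perturbed at the boundary of an orthant. This walk is analyzed in Section~\ref{solution}. The main theorem and the list of exponents are established in Section~\ref{asymptotics}, and Section~\ref{conclusion} indicates what remains open. Estimates for the unperturbed walk are proved in the Appendix.

\section{Model description and preliminary results}\label{model}

We write $|x|$ for the maximum norm, $x_I=(x_j)_{j\in I}$ and $w(I)=\sum_{j\in I}w_j$, and similarly for other sums. The unit vectors are $e_j$, and $\one$ is a vector of ones. The letters $c$ and $C$ denote positive constants which may change from line to line. Let $\rho_j=\lambda_j/\mu_j$ and
$$
\Lambda_j(\theta)=\frac{\lambda_j\theta}{\mu_j-\theta},\qquad 0\leq\theta<\mu_j,
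$$
with $\Lambda_j=\Lambda_j'=\infty$ on $[\mu_j,\infty)$. This is the cumulant generating function of the work brought to queue $j$ per unit time.

\subsection{Stability condition}

Start the system empty and let $W_j(t)$ be the workload of queue $j$. Given numbers $a_j>0$, let $\delta_j(t)$ be the workload of a separate queue with the same input and with constant service rate $a_j$. Put $\Delta_I=\sum_{j\in I}(\delta_j-W_j)$. A set $I\subset\{1,\dots,M\}$ is called \emph{feasible} if every $i\in I$ satisfies
\begin{equation}\label{feas}
(1-w(I))\frac{a_i}{w_i}+a(I)\leq1 .
\end{equation}
The following lemma is essentially that of \cite{PG,ZTK}; see also \cite[Section IV]{BL}. We include its proof in order to cover $w_0>0$.

\begin{lemma}\label{path}
If $I$ is feasible, then $\Delta_I\geq0$ at all times. If moreover $i\notin I$ satisfies \eqref{feas}, then
\begin{equation}\label{pathineq}
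W_i\leq\delta_i+\frac{w_i}{1-w(I)}\Delta_I .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\Delta_I\geq0$ at all times and that $i\notin I$ satisfies \eqref{feas}. Put $\psi=w_i/(1-w(I))\leq1$. Inequality~\eqref{pathineq} is clear if $W_i(t)=0$. Otherwise, let $s$ be the start of the current busy period of queue $i$, and let $A_j$ be the work arriving at queue $j$ in $[s,t]$. Since $\delta_j(s-)+A_j\leq\delta_j(t)+a_j(t-s)$, the service given to $I$ in $[s,t]$ is
$$
\sum_{j\in I}\big(W_j(s-)+A_j-W_j(t)\big)\leq\Delta_I(t)+a(I)(t-s).
$$
While queue $i$ is busy, $r_i\geq\psi(1-\sum_{j\in I}r_j)$. As $\psi(1-a(I))\geq a_i$, we obtain
$$
W_i(t)\leq A_i-a_i(t-s)+\psi\Delta_I(t)\leq\delta_i(t)+\psi\Delta_I(t).
$$
This is \eqref{pathineq}, and it gives $\Delta_{I\cup\{i\}}\geq(1-\psi)\Delta_I\geq0$.

Now let $I\neq\emptyset$ be feasible and let $i\in I$ maximize $a_i/w_i$. The left side of \eqref{feas} is unchanged when $I$ is replaced by $I\setminus\{i\}$. This smaller set is therefore feasible, and the lemma follows by induction.
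\end{proof}

Given the numbers of jobs $N(t)$, the workloads are independent sums of exponential variables. Hence
\begin{equation}\label{WN}
\E\exp\Big(\sum_j\theta_jW_j(t)\Big)=\E\prod_j\Big(\frac{\mu_j}{\mu_j-\theta_j}\Big)^{N_j(t)},\qquad 0\leq\theta_j<\mu_j .
\end{equation}
We also recall that $\sup_t\E e^{\theta\delta_j(t)}<\infty$ when $\Lambda_j(\theta)<a_j\theta$.

\begin{proposition}\label{stab}
For any $M\geq1$, the process $N(t)$ is positive recurrent if and only if
\begin{equation}\label{stabcond}
w_0\max_j\frac{\rho_j}{w_j}+\sum_j\rho_j<1 .
\end{equation}
The return time to $0$ and the stationary vector $N$ then have exponential moments.
\end{proposition}

\begin{proof}
Under \eqref{stabcond}, we can choose $a_j>\rho_j$ so that $\{1,\dots,M\}$ is feasible. Then $\sum W_j\leq\sum\delta_j$, where the $\delta_j$ are the workloads of independent stable $M/M/1$ queues. The return time of these queues to the state where all are empty has an exponential moment, as the Lyapunov function $\sum_j\zeta^{x_j}$ shows for $\zeta>1$ close to $1$. So has the return time of $N(t)$. The claim on $N$ follows from \eqref{WN} and Fatou's lemma.

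Conversely, $\rho_j=\E r_j(N)$ in the stationary regime. If $w_0=0$, this gives $\sum\rho_j=\P(N\neq0)<1$. If $w_0>0$, the number $u=\E[1/\sigma(N)]$ satisfies $\rho_j<w_ju$ and $w_0u+\sum\rho_j=1$.
\end{proof}

From now on $M\geq2$, we assume \eqref{stabcond}, and $\pi$ is the law of $N$.

\subsection{A distinguished zero of the kernel}

In the variables $\theta_j=\mu_j(1-1/z_j)$, the kernel of the system is $\sum_j(\Lambda_j(\theta_j)-w_j\theta_j)$. We locate the relevant zero along a curve. For $t\geq0$, let $v(t)$ be the unique solution of
\begin{equation}\label{defv}
(w_0+w_1)v+\sum_{j\geq2}\min\big(\Lambda_j'(t),w_jv\big)=1 .
\end{equation}
Set
$$
\theta_j(t)=\min\bigg\{t,\ \mu_j\Big(1-\sqrt{\frac{\rho_j}{w_jv(t)}}\,\Big)^{+}\bigg\},\qquad j\geq2,
$$
and define $\theta_1(t)$ by $\sum_{j\geq1}w_j\theta_j(t)=t$.

\begin{lemma}\label{root}
There is a unique $\gamma>0$ such that
\begin{equation}\label{defgamma}
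\sum_{j=1}^M\Lambda_j(\theta_j(\gamma))=\gamma .
\end{equation}
It satisfies $\Lambda_1'(\theta_1(\gamma))>w_1v(\gamma)$.
\end{lemma}

\begin{proof}
Equation~\eqref{defv} can be rewritten as
\begin{equation}\label{defv2}
v=1+\sum_{j\geq2}\big(w_jv-\Lambda_j'(t)\big)^+ .
\end{equation}
Thus $1\leq v\leq1/w_1$. In this range, the left side of \eqref{defv} is Lipschitz and non-decreasing in $t$, and has slope at least $w_1$ in $v$. So $v(t)$ is Lipschitz and non-increasing, and the $\theta_j(t)$ are Lipschitz. In the identity $w_1\theta_1(t)=(w_0+w_1)t+\sum_{j\geq2}w_j(t-\theta_j(t))$ each $t-\theta_j(t)$ is non-decreasing, whence $\theta_1'\geq1$ almost everywhere.

For $j\geq2$ and almost every $t$, we have
$$
\big(w_jv-\Lambda_j'(\theta_j)\big)\theta_j'=\big(w_jv-\Lambda_j'(t)\big)^+ .
$$
Indeed, both sides vanish almost everywhere on $\{\theta_j(t)<t\}$, while $\theta_j'=1$ and $\Lambda_j'(t)\leq w_jv$ almost everywhere on $\{\theta_j(t)=t\}$. By \eqref{defv2}, the function $\Psi=t-\sum_{j\geq2}\Lambda_j(\theta_j)$ then satisfies
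$$
\Psi'=v\Big(1-\sum_{j\geq2}w_j\theta_j'\Big)=w_1v\,\theta_1' .
$$
As a function of $\theta_1$, the difference $\Lambda_1-\Psi$ therefore has the strictly increasing derivative $\Lambda_1'(\theta_1)-w_1v$. It vanishes at $0$ and tends to infinity at $\mu_1$. Its derivative at $0$ is negative, because $w_1v(0)\leq\rho_1$ and \eqref{defv} would give $1\leq w_0\rho_1/w_1+\sum\rho_j$. Hence it has exactly one positive zero, and its derivative there is positive.
\end{proof}

In what follows, $v$ and $\theta_j$ stand for $v(\gamma)$ and $\theta_j(\gamma)$, and
\begin{equation}\label{defz}
z_j=\frac{\mu_j}{\mu_j-\theta_j},\qquad\tilde\lambda_j=\lambda_jz_j,\qquad\tilde\mu_j=\frac{\mu_j}{z_j},\qquad\tilde\rho_j=\frac{\tilde\lambda_j}{\tilde\mu_j}=\Lambda_j'(\theta_j).
\end{equation}
The following condition is in force in the rest of the paper.

\begin{condition}\label{generic}
For each $j\geq2$, the number $w_jv$ differs from $\rho_j$ and from $\Lambda_j'(\gamma)$.
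\end{condition}

For given weights and service rates, it holds for almost all stable arrival rates. To see this, fix all parameters except $\lambda_1$, with $\rho_j\neq w_j$ for $j\geq2$. The functions $v(t)$ and $\theta_j(t)$ do not involve $\lambda_1$, so distinct values of $\lambda_1$ give distinct values of $\gamma$. The function $\Lambda_j'(t)-w_jv(t)$ is strictly increasing where it is finite, and by \eqref{defv2}, $v(t)$ is strictly decreasing as long as it exceeds $1$. Hence at most $2(M-1)$ values of $\lambda_1$ are excluded.

The queues $j\geq2$ now fall into three sets:
\begin{equation}\label{table}
\begin{array}{llll}
O\ \text{(overloaded)}: & w_jv<\rho_j, & \theta_j=0, & \tilde\rho_j>w_jv;\\
K\ \text{(critical)}: & \rho_j<w_jv<\Lambda_j'(\gamma), & 0<\theta_j<\gamma, & \tilde\rho_j=w_jv;\\
U\ \text{(underloaded)}: & \Lambda_j'(\gamma)<w_jv, & \theta_j=\gamma, & \tilde\rho_j<w_jv.
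\end{array}
\end{equation}
In each line the first relation is the definition and the other two follow from it. Equation~\eqref{defv} becomes
\begin{equation}\label{fair}
(1-w(U))v+\tilde\rho(U)=1 .
\end{equation}
We put $k=|K|$, $D=\{1\}\cup O$, $J=D\cup K$ and $d_j=\tilde\mu_j(\tilde\rho_j-w_jv)$. Then $d_j=0$ on $K$, and $d_j>0$ on $D$ by \eqref{table} and Lemma~\ref{root}.

\subsection{The boundary measure}

Write $z^x=\prod_jz_j^{x_j}$ and define a measure $\nu$ on $\{x_1=1\}$ by $\nu(x+e_1)=\lambda_1z_1\pi(x)z^x$ for $x_1=0$. The next lemma rules out the possibility that queue 1 overflows because other queues have built up beforehand.

\begin{lemma}\label{boundary}
For some $c>0$, we have $\sum_x\nu(x)e^{c|x|}<\infty$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{path} with $a_j=\tilde\rho_j$. By \eqref{table} and \eqref{fair}, the set $U$ is feasible and each $i\in K$ satisfies \eqref{feas} for $I=U$. Since $\sum_{i\in K}\theta_iw_i\leq\gamma(1-w(U))$, we get
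$$
\sum_{j\in K\cup U}\theta_jW_j\leq\sum_{i\in K}\theta_i\delta_i+\gamma\Delta_U+\gamma\sum_{j\in U}W_j=\sum_{j\in K\cup U}\theta_j\delta_j .
$$
The $\delta_j$ are independent, and $\Lambda_j(\theta_j)<a_j\theta_j$ on $K\cup U$ by strict convexity. These inequalities persist when the $\theta_j$ are multiplied by a factor slightly greater than $1$. By \eqref{WN} and Fatou's lemma, $\E\prod_{j\geq2}z_j^{(1+\varepsilon)N_j}<\infty$ for some $\varepsilon>0$. We conclude by H\"older's inequality and Proposition~\ref{stab}.
\end{proof}

\section{Associated random walk problem}\label{walk}

\subsection{Change of measure}

Let $Q$ be the generator of $N(t)$, and $\tilde Q$ that of the GPS system with the same weights and the rates $\tilde\lambda_j$, $\tilde\mu_j$. Since $\sum\Lambda_j(\theta_j)=\sum w_j\theta_j=\gamma$, we have for $x_1>0$
$$
z^{-x}Q(x,y)z^y=\tilde Q(x,y)-\beta(x)\ind_{\{x=y\}},
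$$
where
$$
\beta(x)=\sum_j\theta_jr_j(x)-\gamma=\frac1{\sigma(x)}\sum_{j:\,x_j=0}w_j(\gamma-\theta_j).
$$
Let $\Omega>\sum_j(\tilde\lambda_j+\tilde\mu_j)$, to be chosen below, and let $X(s)$, $s=0,1,\dots$, be the chain with transition matrix $\mathrm{Id}+\tilde Q/\Omega$. Put $\chi(x)=\Omega/(\Omega+\beta(x))$ if $x_1>0$, and $\chi(x)=0$ otherwise. By \eqref{table}, there is $\kappa_0\in(0,1)$ such that
\begin{equation}\label{chi}
\chi(x)=1\ \text{ if }\min_{j\in J}x_j>0,\qquad 0\leq\chi(x)\leq\kappa_0\ \text{ otherwise}.
\end{equation}

Decompose the stationary process at its last exit from $\{x_1=0\}$. For $y_1>0$, this gives $\pi(y)=\sum_{x_1=0}\lambda_1\pi(x)\mathcal G(x+e_1,y)$, where $\mathcal G$ is the Green function of $Q$ restricted to $\{x_1>0\}$. After conjugation by $z^x$, we obtain
\begin{equation}\label{fund}
\pi(y)z^y=\frac1\Omega\sum_{s\geq0}\E_\nu\big[\chi(X(0))\cdots\chi(X(s));\,X(s)=y\big],\qquad y_1>0 .
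\end{equation}

\subsection{Regeneration}

We build $X$ from independent letters. With probability $\tilde\lambda_j/\Omega$, a letter is an arrival at queue $j$. With probability $\tilde\mu_j/\Omega$, it is a service attempt at queue $j$, which carries a uniform mark in $(0,1)$ and succeeds if the mark is less than $r_j(x)$. Otherwise it has no effect.

The same letters drive the system in which a set of queues is \emph{saturated}. This means that these queues are counted as non-empty in $\sigma$, $r_j$, $\beta$ and $\chi$, and that their lengths may become negative. Let $\bar X$ be the process in which $J$ is saturated. Then $\bar X_U$ is itself a uniformized GPS system, with $1-w(U)$ in place of $w_0$. It is stable by \eqref{table}, \eqref{fair} and Proposition~\ref{stab}. Let $\pi_0$ be its stationary probability of being empty, with $\pi_0=1$ if $U=\emptyset$.

The inequality $X_U\leq\bar X_U$ is preserved by every letter. Indeed, while it holds, $\sigma$ is not larger for $X$ than for $\bar X$. So if $X_j=\bar X_j$ with $j\in U$, an attempt at queue $j$ which succeeds for $\bar X$ also succeeds for $X$. Consequently, \emph{$X_U$ vanishes whenever $\bar X_U$ does}. The same holds for the process in which only $D$ is saturated.

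We take $\Omega=qd_1/\pi_0$ with $q$ a large integer. Starting from $\bar X_U=0$, cut the sequence of letters at every $q$th time $s\geq1$ at which $\bar X_U(s)=0$. This gives independent and identically distributed \emph{blocks} $\omega_1,\omega_2,\dots$. Let $T(\omega)$ be the length of a block and $\xi(\omega)\in\Z^J$ the increment of $\bar X_J$ over it. Then $|\xi|\leq T$, and $T$ has an exponential moment by Proposition~\ref{stab}. Moreover, $\xi$ takes each of the values $0$ and $\pm e_j$, $j\in J$, with positive probability. Define
\begin{equation}\label{defGamma}
s_0^2=\frac{\sum_{i\in U}\Lambda_i''(\gamma)}{(1-w(U))^2},\qquad s_j^2=\frac{\Lambda_j''(\theta_j)}{w_j^2},\qquad\Gamma_{ij}=s_0^2+s_j^2\ind_{\{i=j\}}\quad(i,j\in K).
\end{equation}

\begin{lemma}\label{cov}
We have $\E\xi_j=d_j/d_1$ for $j\in J$. The vector $(\xi_j/(\tilde\mu_jw_j))_{j\in K}$ has covariance matrix $\Gamma/d_1$.
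\end{lemma}

\begin{proof}
Place the letters at the points of a Poisson process with rate $\Omega$, and start $\bar X$ at $0$. A block has mean duration $q/(\pi_0\Omega)=1/d_1$. The processes
$$
\mathcal M_j(t)=\frac{\bar X_j(t)}{\tilde\mu_j}-\int_0^t(\tilde\rho_j-r_j)\,ds
$$
are orthogonal martingales with brackets $\int_0^t(\tilde\rho_j+r_j)\tilde\mu_j^{-1}ds$. The stationary mean of $r_i$ is $\tilde\rho_i$ for $i\in U$. For $j\in J$ we have $r_j=w_j(1-\sum_{i\in U}r_i)/(1-w(U))$, whose mean is $w_jv$ by \eqref{fair}. Optional stopping and the cycle formula now give $\E\xi_j=d_j/d_1$. They also show that for $j\in K\cup U$ the variance of $\mathcal M_j$ at the end of the block is $2\tilde\rho_j/(\tilde\mu_jd_1)=\Lambda_j''(\theta_j)/d_1$. At that time $\bar X_U=0$, so that for $j\in K$
$$
\frac{\xi_j}{\tilde\mu_jw_j}=\frac{\mathcal M_j}{w_j}+\frac{1}{1-w(U)}\sum_{i\in U}\int(r_i-\tilde\rho_i)\,ds=\frac{\mathcal M_j}{w_j}+\frac{\sum_{i\in U}\mathcal M_i}{1-w(U)} .
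$$
The covariance matrix follows.
\end{proof}

\subsection{The perturbed walk}\label{perturbed}

A \emph{rule} is a map $(x,\omega)\mapsto(x',\kappa)$ which assigns to a position $x\in\Z^J$ and a block $\omega$ a new position $x'\in\Z^J$ and a weight $\kappa\in[0,1]$, in such a way that
\begin{itemize}
\item[(R1)] $|x'-x|\leq T$, and $\kappa=0$ unless $x_K\geq0$ and $x_K'\geq0$;
\item[(R2)] $(x',\kappa)=(x+\xi,1)$ if $\min_jx_j>T$;
\item[(R3)] $x'=x+\xi$ if $\kappa>\kappa_0$.
\end{itemize}

Fix $\varphi:\Z_+^{K\cup U}\to[0,1]$ and put $f(y)=\varphi(y_{K\cup U})\prod_{j\in K\cup U}z_j^{-y_j}$. For $x\in\Z_+^J$, run $X$ through one block from $X_J(0)=x$, $X_U(0)=0$. Define $\Phi$ by $x'=X_J(T)$ and $\kappa=\prod_{s<T}\chi(X(s))$, and set
$$
F_n(x)=\E\sum_{s<T}\chi(X(0))\cdots\chi(X(s))\,f(X(s))\ind_{\{X_1(s)=n\}} .
$$
For $x$ outside the state space, put $(x',\kappa)=(x+\xi,0)$ and $F_n(x)=0$. The chain $X$ coincides with $\bar X$ until a coordinate in $J$ vanishes, so \eqref{chi} shows that $\Phi$ is a rule.

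The same construction with $D$ saturated gives a rule $\Phi^\circ$ and, in place of $F_n(x)$, a function of the form $F(x_1-n,x_K)$. The rule $\Phi^\circ$ commutes with translations of the coordinates in $D$, and it agrees with $\Phi$ when $\min_{j\in D}x_j>T$. As $T$ has an exponential moment and $z_j>1$ on $K$, we have
\begin{equation}\label{reward}
\begin{gathered}
0\leq F_n(x),\,F(x_1-n,x_K)\leq Ce^{-c(|x_1-n|+|x_K|)},\\
|F_n(x)-F(x_1-n,x_K)|\leq Ce^{-c\min_{j\in D}x_j}.
\end{gathered}
\end{equation}

Given $Y(0)$ independent of the blocks, let $Y(m)$ be the position obtained by applying $\Phi$ with $\omega_1,\dots,\omega_m$, and let $Z(m)$ be the product of the $m$ weights. Our problem is to estimate
$$
R_n=\sum_{m\geq0}\E\big[Z(m)F_n(Y(m))\big].
$$

\section{Solution to the random walk problem}\label{solution}

For $k\geq1$, let $p$ be the degree of the positive homogeneous harmonic function which vanishes on the boundary of the cone $\Gamma^{-1/2}(0,\infty)^K$. Thus $p=1$ if $k=1$. For $k\geq2$, $p(p+k-2)$ is the principal Dirichlet eigenvalue of the spherical simplex cut out by the cone, and $p\geq1$ because the cone lies in a half-space. For $k=0$, put $p=0$. In all cases, let
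\begin{equation}\label{defalpha}
\alpha=\frac k2+p .
\end{equation}

Let $T_i=T(\omega_i)$ and $S(m)=\xi(\omega_1)+\dots+\xi(\omega_m)$. For $a,b\in\{1,2,\dots\}^K$, let $\tau_a$ be the exit time of $a+S_K$ from $(0,\infty)^K$, and put
$$
P_m(a,b;l)=\P\big(\tau_a>m,\ a+S_K(m)=b,\ S_1(m)=l\big),\qquad G_l(a,b)=\sum_{m\geq0}P_m(a,b;l).
$$
We also use the function $g(a)=(\min_ja_j)^{3/4}|a|^{p-3/4}$, which is non-decreasing in each coordinate. These functions are set to $0$ when $a$ or $b$ is outside $(0,\infty)^K$. For $k=0$ we take $\tau=\infty$ and $g=1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{free}
For all $a,b\in\{1,2,\dots\}^K$, $m\geq1$ and $l\in\Z$,
\begin{gather}
\sum_{l'}P_m(a,b;l')\leq\frac{Cg(a)g(b)}{m^{\alpha}},\qquad P_m(a,b;l)\leq\frac{Cg(a)g(b)}{m^{\alpha+1/2}},\label{local}\\
G_l(a,b)\leq Cg(a)g(b)(1+|l|)^{-\alpha}.\label{green}
\end{gather}
For fixed $a$ and $b$, the sequence $l^\alpha G_l(a,b)$ has a positive limit as $l\to+\infty$.
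\end{lemma}

We now show that the perturbation at the boundary changes only the constant. The proof uses only the properties of $\Phi$, $\Phi^\circ$, $F_n$ and $F$ stated in Section~\ref{perturbed}.

\begin{proposition}\label{main}
Assume that $|Y(0)|$ has an exponential moment.
\begin{itemize}
\item[(a)] The sequence $n^\alpha R_n$ has a finite limit.
\item[(b)] The paths with $|Y(m)-n\E\xi|>n^{2/3}$ contribute $o(n^{-\alpha})$ to $R_n$.
\item[(c)] There is an integer $B\geq1$ such that the limit is positive if $Y(0)=B\one$ and $F(0,B\one)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
A quantity is called \emph{negligible} in $n$ if it is $O(n^{-A})$ for every $A$. Bounds of the form $n^{o(1)}$ may include constant factors.

\emph{Step 1: regular paths.} Consider $u$ steps, each made with an arbitrary rule. Call this stretch \emph{$\ell$-regular} if $T_i\leq\ell$ and $|S(i)-i\E\xi|\leq\ell\sqrt u$ for all $i\leq u$, and if at most $\ell$ steps have weight $\leq\kappa_0$. By (R1) and (R3), the increments of $Y$ and $S$ over any part of a regular stretch differ by at most $2\ell^2$. An irregular stretch either has total weight at most $\kappa_0^\ell$, or belongs to an event which depends only on the blocks and has probability at most $Cue^{-c\ell}$.

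In the $m$th term of $R_n$, take $\ell=\lceil\log^2(m+n)\rceil$. Call a path \emph{good} if it has positive weight, is $\ell$-regular, and $|Y(0)|$, $|Y_1(m)-n|$ and $|Y_K(m)|$ are at most $\ell$. By \eqref{reward}, the contribution of the other paths, summed over $m$, is negligible. On a good path, $|Y(i)-S(i)|\leq3\ell^2$ for all $i$. Since $\E\xi_1=1$, it follows that
\begin{equation}\label{good}
|m-n|\leq n^{1/2+o(1)},\qquad\max_{i\leq m}|Y(i)-i\E\xi|\leq n^{1/2+o(1)} .
\end{equation}
This proves (b). It also shows that on a good path the coordinates in $D$ exceed $cn$ from time $n/5$ on.

Let $\Phi^\dagger$ be the rule with $x'=x+\xi$, in which $\kappa=1$ if both $x_K$ and $x_K'$ lie in $(0,\infty)^K$, and $\kappa=0$ otherwise. In a path of $m$ steps, define the \emph{depth} of step $i$ as $\min(i,m+1-i)$. For $h\in\{0,1,\dots,\infty\}$, define $R_n(h)$ as $R_n$, but with $F(x_1-n,x_K)$ in place of $F_n(x)$ and with the following rules: steps of depth greater than $h$ use $\Phi^\dagger$, while the other steps use $\Phi$ if $i\leq m/2$ and $\Phi^\circ$ if $i>m/2$. The above discussion applies to $R_n(h)$, uniformly in $h$. For large $n$, the paths defining $R_n$ and $R_n(\infty)$ coincide as soon as one of them is good. By \eqref{reward}, $R_n-R_n(\infty)$ is therefore negligible.

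Say that step $i$ is a \emph{contact} if $\min_jY_j(i-1)\leq T_i$. In Steps 2 and 3 we prove that, uniformly in $h\geq1$ and $h'\in\{0,1,\dots,\infty\}$, the paths having a contact of depth greater than $h$ contribute to $R_n(h')$ at most
\begin{equation}\label{key}
Cn^{-\alpha}\big(h^{-1/5}+n^{-1/5}\big).
\end{equation}
We shall use two counting estimates, which follow directly from the definition of $g$. If $\ell=u^{o(1)}$ and $b$ ranges over $|b|\leq5\ell^2+\ell\sqrt u$, then
\begin{equation}\label{count}
\sum_bg(b)^2\leq u^{\alpha+o(1)},\qquad\sum_{b:\,\min_jb_j\leq10\ell^2}g(b)^2\leq u^{\frac{k-1}2+p-\frac34+o(1)}=u^{\alpha-\frac54+o(1)} .
\end{equation}
The second sum is empty if $k=0$.

\emph{Step 2: contacts of depth greater than $n/4$.} On a good path, such a contact, say at step $i$, is due to a coordinate in $K$. Put $a=5\ell^2\one\in\Z^K$. At all times up to $m$ we have $Y_K\geq0$ and
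\begin{equation}\label{sandwich}
Y_K+2\ell^2\one\leq a+S_K\leq Y_K+8\ell^2\one .
\end{equation}
Hence $\tau_a>m$, and $b=a+S_K(i-1)$ lies in the range of the second sum in \eqref{count} with $u=m$. The pair $(S_1(m),a+S_K(m))$ has $n^{o(1)}$ possible values, and $|a+S_K(m)|\leq9\ell^2$. Apply the first bound in \eqref{local} before time $i-1$ and the second one after it. For given $i$ and $m$, the probability is at most
$$
n^{-2\alpha-1/2+o(1)}\,n^{\alpha-5/4+o(1)}=n^{-\alpha-7/4+o(1)} .
$$
By \eqref{good}, there are at most $n^{3/2+o(1)}$ pairs $(i,m)$. The total is at most $n^{-\alpha-1/4+o(1)}$.

\emph{Step 3: the other contacts.} Consider the good paths whose deepest contact has depth $u\leq n/4$. For large $n$ they have $m>2u$. Between times $u$ and $m-u$ they move as $S$ does, with weight $1$, and $Y_K$ stays in $(0,\infty)^K$. The rules of the first $u$ and of the last $u$ steps do not depend on $m$, and the latter commute with translations of the coordinates in $D$. Let $H_u(l,b)$ be the expectation of the weight of the last $u$ steps multiplied by the final value of $F$, when these steps start from $(Y_1-n,Y_K)=(l,b)$. Summing over $m$, we bound the contribution of our paths by
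\begin{equation}\label{three}
\sum_{x,l,b}\E\big[Z(u);Y(u)=x\big]\,G_{n+l-x_1}(x_K,b)\,H_u(l,b).
\end{equation}
We may moreover require either that step $u$ is a contact, or that the first of the last $u$ steps is a contact due to a coordinate in $K$. Let $H_u^*$ be $H_u$ with the latter restriction.

Put $\eta(t)=(1+(|t|-3u/2)^+)^\alpha$. Since $n-3u\geq n/4$, we have
$$
(1+|n+l-x_1|)^{-\alpha}\leq Cn^{-\alpha}\eta(x_1)\eta(l).
$$
By \eqref{green}, the contribution is thus at most $Cn^{-\alpha}(\mathcal A_u^*\mathcal B_u+\mathcal A_u\mathcal B_u^*)$, where
$$
\mathcal A_u=\E\big[Z(u)g(Y_K(u))\eta(Y_1(u))\big],\qquad\mathcal B_u=\sum_{l,b}g(b)\eta(l)H_u(l,b),
$$
$\mathcal A_u^*$ is $\mathcal A_u$ restricted to a contact at step $u$, and $\mathcal B_u^*$ is formed with $H_u^*$. We claim that, uniformly in $h'$,
\begin{equation}\label{ends}
\mathcal A_u,\ \mathcal B_u\leq u^{o(1)},\qquad\mathcal A_u^*,\ \mathcal B_u^*\leq u^{-5/4+o(1)} .
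\end{equation}
Summation over $u>h$ then gives \eqref{key}. To prove \eqref{ends}, we now take $\ell=\lceil\log^2(u+2)\rceil$ and $a=5\ell^2\one$.

The integrand of $\mathcal A_u$ is at most $Z(u)(1+|Y(0)|+T_1+\dots+T_u)^{p+\alpha}$. By the Cauchy--Schwarz inequality, the irregular stretches and the event $|Y(0)|>\ell$ contribute an amount negligible in $u$. On the remaining paths of positive weight, $\eta(Y_1(u))$ is bounded and \eqref{sandwich} holds up to time $u$. So $\tau_a>u$ and $g(Y_K(u))\leq g(b)$, where $b=a+S_K(u)$ satisfies $|b|\leq5\ell^2+\ell\sqrt u$. By \eqref{local}, these paths contribute at most
\begin{equation}\label{endsum}
Cg(a)u^{-\alpha}\sum_bg(b)^2 .
\end{equation}
For large $u$, a contact at step $u$ on such a path is due to a coordinate in $K$, since the other coordinates exceed $cu$. It then forces $\min_jb_j\leq10\ell^2$. The bounds on $\mathcal A_u$ and $\mathcal A_u^*$ follow from \eqref{count}.

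For $\mathcal B_u$, renumber the last $u$ blocks from $1$ to $u$ and use the same blocks for all starting points $(l,b)$. Let $y$ be the final value of $(Y_1-n,Y_K)$. It is within $T_1+\dots+T_u$ of $(l,b)$, so that by \eqref{reward}
$$
\sum_{l,b}g(b)\eta(l)F(y)^{1/2}\leq C(1+T_1+\dots+T_u)^C .
$$
Hence the irregular stretches, and those with $|y|>\ell$, contribute an amount negligible in $u$. For the remaining stretches of positive weight, consider the reversed walk $S'(i)=S(u-i)-S(u)$, which has the law of $-S$. At $i$ steps before the end, $(Y_1-n,Y_K)$ is within $3\ell^2$ of $(S_1'(i),S_K'(i))$. Given the blocks, there are thus at most $(7\ell^2)^{k+1}$ such starting points, and $\eta(l)$ is bounded on them. Moreover, $a+S_K'$ stays in $(0,\infty)^K$ up to time $u$, and its endpoint $b'$ satisfies $b\leq b'\leq b+8\ell^2\one$ and $|b'|\leq5\ell^2+\ell\sqrt u$. By time reversal, the first bound in \eqref{local} holds for $-S$. We obtain \eqref{endsum} again, with $b'$ in place of $b$ and an extra factor $u^{o(1)}$. The restriction in $H_u^*$ forces $\min_jb_j'\leq9\ell^2$. This proves \eqref{ends}, and therefore \eqref{key}.

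\emph{Step 4: convergence.} Fix a finite $h\geq1$. Up to terms exponentially small in $n$, the quantity $R_n(h)$ equals the sum \eqref{three} with $u=h'=h$. The first and last factors in this sum decay exponentially in $x$ and in $(l,b)$. We also have
\begin{equation}\label{peetre}
(1+|n+t|)^{-\alpha}\leq n^{-\alpha}(1+|t|)^\alpha .
\end{equation}
By Lemma~\ref{free} and dominated convergence, $n^\alpha R_n(h)$ has a finite limit.

By (R2), the paths defining $R_n(h)$ and $R_n(\infty)$ coincide, together with their weights, unless both have a contact of depth greater than $h$. So \eqref{key} gives
$$
\limsup_{n\to\infty}n^\alpha|R_n(\infty)-R_n(h)|\leq Ch^{-1/5}.
$$
Letting $h\to\infty$ proves (a).

\emph{Step 5: positivity.} Consider the paths of $\one+S$ counted by $G_{n-1}(\one,\one)$. Their total mass is asymptotic to $c_*n^{-\alpha}$ with $c_*>0$. It equals $R_n(0)$ for $Y(0)=\one$ and $F=\ind_{\{(0,\one)\}}$. By \eqref{key}, we can fix $h$ so that, for large $n$, the paths with a contact of depth greater than $h$ carry at most a quarter of this mass. The paths with $m\leq2h$ have exponentially small mass. By \eqref{green} and \eqref{peetre}, the paths with $m>2h$ in which one of the $2h$ outer blocks is longer than $A$ have mass at most
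$$
Cn^{-\alpha}\,\E\Big[(1+T_1+\dots+T_{2h})^{2p+\alpha};\ \max_{i\leq2h}T_i>A\Big].
$$
For a large integer $A$, this is at most another quarter.

On the remaining paths, all coordinates are positive at times $0$ and $m-h$, and so they exceed $-hA$ during the outer steps. After translation by $(h+1)A\one$, these paths have no contact at all. With $B=(h+1)A+1$ and $Y(0)=B\one$, property (R2) therefore gives $R_{n+B-1}(\infty)\geq F(0,B\one)c_*n^{-\alpha}/3$ for large $n$. This proves (c).
\end{proof}

\section{Asymptotic analysis}\label{asymptotics}

We can now state the main result.

\begin{theorem}\label{thm}
Consider the system \eqref{rates} with $M\geq2$ queues, Poisson arrivals, exponential job sizes and $w_0\geq0$. Assume the stability condition \eqref{stabcond} and Condition~\ref{generic}, and define $z_1>1$ by \eqref{defz} and $\alpha$ by \eqref{defalpha}. Then there is a constant $C\in(0,\infty)$ such that
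$$
\P(N_1=n)\sim C\,n^{-\alpha}z_1^{-n},\qquad n\to\infty .
$$
Moreover, conditionally on $N_1=n$, the law of $N_{K\cup U}$ converges in total variation to a probability distribution, and $N_j/n\to d_j/d_1>0$ in probability for $j\in O$.
\end{theorem}

Some comments are in order before the proof. The matrix $\Gamma$ is the covariance matrix of $(s_jB_j-s_0B_0)_{j\in K}$, where $B_0$ and the $B_j$ are independent standard Brownian motions. By the asymptotics of Brownian exit times from cones \cite{DeB}, $p$ is therefore characterized by
\begin{equation}\label{pursuit}
\P\big(s_0B_0(u)<1+s_jB_j(u)\text{ for all }j\in K,\ u\leq t\big)\sim c\,t^{-p/2}.
\end{equation}
This is the pursuit problem mentioned in the Introduction. The common term $s_0B_0$ is present because a burst of work in an underloaded queue slows down all the critical queues at once.

If $k\leq1$ or $U=\emptyset$, then $p=k$ and $\alpha=3k/2$. If $K=\{i,j\}$, the cone is a wedge of opening $\arccos(-\varrho)$, and
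\begin{equation}\label{wedge}
\alpha=1+\frac{\pi}{\arccos(-\varrho)},\qquad\varrho=\frac{s_0^2}{\sqrt{(s_0^2+s_i^2)(s_0^2+s_j^2)}} .
\end{equation}
For $M=2$, the cases where the other queue lies in $U$, $K$ and $O$ correspond to the regimes (a), (c) and (d) of \cite[Section 5]{Gui}. Regime (b) there, with exponent $\frac12$, and the case of equality in (d) are excluded by Condition~\ref{generic}.

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $z_j=1$ on $O$, Equation~\eqref{fund} gives for $n\geq1$
\begin{equation}\label{fund2}
\Omega z_1^n\,\E[\varphi(N_{K\cup U});N_1=n]=\sum_{s\geq0}\E_\nu\Big[f(X(s))\prod_{i\leq s}\chi(X(i));\,X_1(s)=n\Big].
\end{equation}
Start $\bar X$ at $X(0)$, and let $T_0$ be the first time $s\geq0$ at which $\bar X_U(s)=0$. From $0$, the chain $\bar X_U$ reaches $x_U$ by consecutive arrivals with probability at least $c^{|x|}$, and its return time has an exponential moment. Hence $\E_xe^{cT_0}\leq C^{1+|x|}$. By Jensen's inequality and Lemma~\ref{boundary}, $|X(0)|+T_0$ has an exponential moment under $\nu$.

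In particular, the terms with $s<T_0$ in \eqref{fund2} are exponentially small in total, since they require $T_0\geq n$. Also, the finite non-zero measure
$$
x\mapsto\E_\nu\Big[\prod_{i<T_0}\chi(X(i));\,X_J(T_0)=x\Big]
$$
has an exponential moment. Let $c_0$ be its mass, and give $Y(0)$ the corresponding normalized law. Cut the letters after time $T_0$ into blocks. As $X_U$ vanishes at $T_0$ and at the end of each block, the right side of \eqref{fund2} equals $c_0R_n+O(e^{-cn})$. By Proposition~\ref{main}(a),
$$
L(\varphi)=\lim_{n\to\infty}n^\alpha z_1^n\,\E[\varphi(N_{K\cup U});N_1=n]
$$
exists and is finite.

Take $\varphi=1$. The term $s=0$ in the definition of $F$ shows that $F(0,B\one)>0$. The state $e_1$ is charged by $Y(0)$, and from there $Y$ reaches $B\one$ with positive probability and weight, by means of arrivals and letters without effect. The Markov property and Proposition~\ref{main}(c) give $L(1)>0$. This proves the first claim, with $C=L(1)$.

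It follows that $\E[\varphi(N_{K\cup U})\mid N_1=n]$ converges for every $\varphi$. By Schur's theorem on weakly Cauchy sequences in $\ell^1$, the conditional laws converge in total variation.

Finally, let $j\in O$ and restrict \eqref{fund2}, with $\varphi=1$, to $|N_j-nd_j/d_1|>2n^{2/3}$. On the corresponding paths, either $|Y(m)-n\E\xi|>n^{2/3}$ at the start of the current block, or this block is longer than $n^{2/3}$. The first case contributes $o(n^{-\alpha})$ by Proposition~\ref{main}(b). In the second case, $F_n(x)$ is replaced by a function bounded by $Ce^{-cn^{2/3}}e^{-c(|x_1-n|+|x_K|)}$. Its contribution is negligible by Proposition~\ref{main}(a), applied with the last factor in place of $F_n$.
\end{proof}

We next determine which exponents occur.

\begin{corollary}
For given $M\geq2$, the set of values of $\alpha$ over all systems satisfying the assumptions of Theorem~\ref{thm} is
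$$
\Big\{0,\frac32\Big\}\cup\Big(2,\frac32(M-2)\Big]\cup\Big\{\frac32(M-1)\Big\},
$$
the interval being empty for $M\leq3$. Each value is attained by a work-conserving system with equal weights.
\end{corollary}

\begin{proof}
If $k\leq1$, or if $k=M-1$ (so that $U=\emptyset$), then $\alpha=3k/2$. Let $2\leq k\leq M-2$. Removing all but two predators in \eqref{pursuit} gives $p>1$, by \eqref{wedge}. The entries of $\Gamma$ are non-negative, so Slepian's inequality gives $p\leq k$. Thus $\alpha$ belongs to the stated set.

For the converse, take $w_0=0$ and $w_j=1/M$. Choose a partition $(O,K,U)$ of $\{2,\dots,M\}$ and numbers $v$ and $\tilde\rho_j$, $j\geq2$, with $\tilde\rho_j=v/M$ on $K$, in one of two ways:
\begin{itemize}
\item[(i)] $U=\emptyset$, $v=1$, and $\tilde\rho_j$ slightly greater than $1/M$ on $O$;
\item[(ii)] $O=\emptyset$, $U\neq\emptyset$, $1<v<M/(k+1)$, and $\tilde\rho_j$ constant on $U$, given by \eqref{fair}.
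\end{itemize}
In both cases \eqref{fair} and the last column of \eqref{table} hold, and $\sum_{j\geq2}\tilde\rho_j<1$. Put $\gamma=2$, let $\theta_j$ equal $0$, $1$, $2$ on $O$, $K$, $U$, and let $\theta_1=2M-\sum_{j\geq2}\theta_j\geq2$. For arbitrary $\tilde\mu_1,\dots,\tilde\mu_M>0$, set $\mu_j=\tilde\mu_j+\theta_j$, and set $\lambda_j=\tilde\rho_j\tilde\mu_j^2/\mu_j$ for $j\geq2$. Since $\Lambda_j(\theta_j)\leq2\tilde\rho_j$ for $j\geq2$, the equation $\sum_j\Lambda_j(\theta_j)=2$ defines $\lambda_1>0$. We have $\rho_1\leq\tilde\mu_1/\mu_1$ and $\rho_j\leq\tilde\rho_j$, so the system is stable for small $\tilde\mu_1$. By uniqueness in Lemma~\ref{root}, the chosen numbers are those of Section~\ref{model}, and Condition~\ref{generic} holds.

Case (i) gives $\alpha=3k/2$ for $0\leq k\leq M-1$. In case (ii), let $2\leq k\leq M-2$ and take $\tilde\mu_j=t$ on $K$. Then $s_j^2=2vM/t$, so the common correlation $\varrho$ of $\Gamma$ runs through $(0,1)$ as $t$ runs through $(0,\infty)$. The cone is obtained from the orthant by contracting the direction $\one$ by the factor $\sqrt{(1-\varrho)/(1-\varrho+k\varrho)}$. These maps induce diffeomorphisms of the sphere which depend smoothly on $\varrho\in[0,1)$, so the Rayleigh quotient shows that $p$ is continuous in $\varrho$. We have $p=k$ at $\varrho=0$. As $\varrho\to1$ the cones increase to a half-space, and $p\to1$. Hence $\alpha$ takes every value in $(1+k/2,3k/2)$. The union of these intervals is $(2,\frac32(M-2))$.
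\end{proof}

As an example, take four queues with $w_0=0$ and $w_j=1/4$. For $t>0$, let
$$
\mu=(8,\,t+1,\,t+1,\,4),\qquad\lambda=\Big(\frac{19}{10}-\frac{3t}{5(t+1)},\ \frac{3t^2}{10(t+1)},\ \frac{3t^2}{10(t+1)},\ \frac1{10}\Big).
$$
The total load is less than $0.87$. One checks that $\gamma=2$, $v=6/5$, $\theta=(4,1,1,2)$, $K=\{2,3\}$, $U=\{4\}$, $s_0^2=8/45$ and $s_2^2=s_3^2=48/(5t)$. Therefore
$$
\P(N_1=n)\sim\frac{C(t)}{n^{\alpha(t)}\,2^{n}},\qquad\alpha(t)=1+\frac{\pi}{\arccos\big(-t/(t+54)\big)} .
$$
The decay rate does not depend on $t$, while $\alpha(t)$ decreases from $3$ to $2$. For $t=27$ the exponent is the irrational number $1+\pi/\arccos(-1/3)\approx2.644$.

\section{Conclusion}\label{conclusion}

For almost all stable arrival rates, the tail of one queue in the Markovian GPS system \eqref{rates} is geometric with a power correction, whatever the number of queues and whether or not the system is work-conserving. The short list of exponents found for two queues does not survive in higher dimension: a continuum appears as soon as two critical queues can be correlated through an underloaded one.

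Two questions are not settled here. We have proved that the constant $C$ exists and is positive, but we have no formula for it comparable to those of \cite{Gui,GP}. We have also not treated the parameters excluded by Condition~\ref{generic}. When $w_jv=\Lambda_j'(\gamma)$, queue $j$ is critical but is reflected without being killed, and we expect the Dirichlet condition on the corresponding face to be replaced by an oblique one.

\appendix

\section{Green function of the killed walk}

We use the following form of Theorems 1, 3 and 5 of \cite{DW}, which hold for all convex cones by \cite[Theorem 1, Corollaries 2 and 3]{DW2}.

\begin{theoremA}
Let $\hat S$ be a centered, strongly aperiodic random walk on $\Z^d$, with all moments finite and non-singular covariance matrix $\Sigma$. Let $\mathcal C\neq\R^d$ be an open convex cone, and let $p$ be the degree of the positive homogeneous harmonic function vanishing on the boundary of $\Sigma^{-1/2}\mathcal C$. Let $x\in\mathcal C\cap\Z^d$ and let $\tau$ be the exit time of $x+\hat S$ from $\mathcal C$. Assume that, for some $c>0$, the walk can reach before time $\tau$ arbitrarily distant points $y$ with $\mathrm{dist}(y,\partial\mathcal C)\geq c|y|$.

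Then there are $V(x)>0$ and a continuous probability density $\psi$, positive exactly on $\mathcal C$ and with Gaussian decay, such that $\P(\tau>m)\sim V(x)m^{-p/2}$, the law of $(x+\hat S(m))/\sqrt m$ given $\tau>m$ converges weakly to $\psi(y)dy$, and
$$
\sup_{y\in\Z^d}\Big|m^{(p+d)/2}\,\P\big(x+\hat S(m)=y,\ \tau>m\big)-V(x)\psi(y/\sqrt m)\Big|\to0 .
$$
\end{theoremA}

We apply it to $\pm S_K$ in $(0,\infty)^K$, and to $\pm\hat S$ in $\R\times(0,\infty)^K$, where
$$
\hat S(m)=(S_1(m)-m,S_K(m)).
$$
The choice of $\Omega$, which gives $\E\xi_1=1$, makes $\hat S$ a centered walk on $\Z^{k+1}$. Aperiodicity, non-singularity and the assumption on $x$ hold because $\xi$ takes the values $0$ and $\pm e_j$. By Lemma~\ref{cov}, the degree for $S_K$ is the number $p$ of Section~\ref{solution}. The degree for $\hat S$ is the same, since the same harmonic function, constant in the first coordinate, serves for $\R\times(0,\infty)^K$. For $k=0$ there is no killing, and the classical central and local limit theorems replace Theorem~A.

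\begin{proof}[Proof of Lemma~\ref{free}]
We first show that, for both $S$ and $-S$,
\begin{equation}\label{survival}
\P(\tau_a>m)\leq Cg(a)m^{-p/2}.
\end{equation}
We may assume $k\geq1$. By Theorem~A, $\P(\tau_{\one}>h,\ \one+S_K(h)\geq\sqrt h\,\one)\geq ch^{-p/2}$ for $h\geq h_0$. Take $h=h_0|a|^2$. Since $\tau_a$ is non-decreasing in $a$, the Markov property gives $ch^{-p/2}\P(\tau_a>m)\leq\P(\tau_{\one}>h+m)$. Thus
\begin{equation}\label{crude}
\P(\tau_a>m)\leq C|a|^pm^{-p/2},\qquad\P(\tau_a>m)\leq C(\min_ja_j)\,m^{-1/2},
\end{equation}
the second bound being the first one for a single coordinate. If $m\leq2|a|^2$, the second bound implies \eqref{survival}, because $p\geq1$. Otherwise, apply the Markov property at time $h=|a|^2$, then \eqref{crude} and H\"older's inequality:
$$
\P(\tau_a>m)\leq Cm^{-p/2}\big(\E|a+S_K(h)|^{4p}\big)^{1/4}\,\P(\tau_a>h)^{3/4}\leq Cg(a)m^{-p/2}.
$$

Next, the local limit theorem gives $\P(S_K(i)=y)\leq Ci^{-k/2}$ and $\P(\hat S(i)=y)\leq Ci^{-(k+1)/2}$. On the event $\hat S(i)=y$, one half of the path has an increment of size at least $|y|/2$. Applying Chebyshev's inequality to that half and the local bound to the other, we get
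\begin{equation}\label{llt}
\P(\hat S(i)=y)\leq Ci^{-(k+1)/2}\big(1+|y|^2/i\big)^{-1}.
\end{equation}
To prove \eqref{local}, cut the path into three nearly equal parts. The first part, started from $a$, and the last part, run backwards from $b$, must both stay in the orthant. By \eqref{survival}, this has probability at most $Cg(a)g(b)m^{-p}$. Given these two parts, the increment of the middle part is prescribed, and the local bounds give \eqref{local}.

We turn to $G_l$. By Cram\'er's bound for $S_1$, $G_l$ is exponentially small in $|l|$ for $l\leq0$, and for $l>0$ so is the sum of the terms with $|m-l|>l/10$, uniformly in $a$ and $b$. For large $l$ and the other $m$, use outer parts of the fixed length $\lfloor l/3\rfloor$. Let $\mathcal E$ be the event that both stay in the orthant, and let $\zeta$ be the sum of the increments of the first coordinate of $\hat S$ over them. By \eqref{llt},
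\begin{equation}\label{dom}
P_m(a,b;l)\leq Cl^{-(k+1)/2}\,\E\Big[\big(1+(l-m-\zeta)^2/l\big)^{-1};\ \mathcal E\Big].
\end{equation}
The sum over $m$ is at most $Cl^{-k/2}\P(\mathcal E)$, which proves \eqref{green}.

Now fix $a$ and $b$. By Theorem~A, the variables $\zeta/\sqrt l$ conditioned on $\mathcal E$ are tight. Hence \eqref{dom} also gives
\begin{equation}\label{tails}
\lim_{A\to\infty}\limsup_{l\to\infty}\ l^\alpha\sum_{|m-l|>A\sqrt l}P_m(a,b;l)=0 .
\end{equation}
For $|m-l|\leq A\sqrt l$, cut the path at time $\lfloor m/2\rfloor$. Then $P_m(a,b;l)$ is the sum over $y$ of the product of two probabilities: that $(0,a)+\hat S$ survives and is at $y$ at time $\lfloor m/2\rfloor$, and that $(0,b)-\hat S$ survives and is at $y-(l-m)e_1$ at time $\lceil m/2\rceil$. Theorem~A approximates each of them with a uniform error $o(m^{-(p+k+1)/2})$. These probabilities and their approximations have total mass $O(m^{-p/2})$. Passing from a Riemann sum to an integral, we obtain, uniformly in this range of $m$,
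$$
P_m(a,b;l)=m^{-\alpha-1/2}\Big(c(a,b)\,\psi_1\Big(\frac{l-m}{\sqrt m}\Big)+o(1)\Big),
$$
where $c(a,b)>0$ and $\psi_1(t)=\int\psi(\sqrt2y)\psi(\sqrt2(y-te_1))\,dy$ is continuous and positive. Summing over $m$ and using \eqref{tails}, we find $l^\alpha G_l(a,b)\to c(a,b)\int_\R\psi_1(t)\,dt>0$.
\end{proof}

\end{document}
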